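# The Hybrid Method with Perturbation for Lipschitzian Pseudocontractions at the Critical Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hybrid method with perturbation of Ceng and Wen for an $L$-Lipschitzian pseudocontraction, where $L\ge1$. Assume that the step sizes $\alpha_n$ are bounded away from zero, let $\lambda_n\in[0,1)$ be the perturbation parameters, and put $\varepsilon_n=1-(L+1)\alpha_n$. We show that the iterates converge to the nearest fixed point for all admissible problems in all real Hilbert spaces if and only if $\varepsilon_n\ge0$ for every $n$ and
$$\sum_{n:\ \lambda_n\le t\varepsilon_n^2}\varepsilon_n^2=\infty\qquad\text{for every }t>0 .$$
Neither parameter sequence has to be monotone or convergent. The main part of the proof is a counterexample in an infinite-dimensional space, with a strict pseudocontraction and an initial point outside its domain. For a finite family used cyclically, the exact criterion is the same condition on each residue class.

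## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is a *pseudocontraction* if $I-T$ is monotone. Equivalently,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C, \tag{1.1}$$
holds with $k=1$. If (1.1) holds with some $k\in[0,1)$, then $T$ is a *$k$-strict pseudocontraction*. Its fixed point set is written $\operatorname{Fix}(T)$.

For a $k$-strict pseudocontraction with a fixed point, Marino and Xu [1] proved that Mann's iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ converges weakly when $0<\alpha_n<1-k$ and $\sum\alpha_n(1-k-\alpha_n)=\infty$. Thus the steps may approach their upper limit, provided that the gaps are not summable. For general Lipschitzian pseudocontractions, Mann's iteration can fail [2]. Strongly convergent hybrid methods for this class were given by Zhou [3] and by Yao, Liou and Marino [4], the latter building on the shrinking projection method [5].

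Ceng and Wen [6] added a perturbation to the method of [4] and allowed several mappings. Fix $L\ge1$ and $N\ge1$. By an *admissible problem* we mean a choice of $H$, $C$ and $x_0\in H$, together with:

- $L$-Lipschitzian pseudocontractions $T_1,\dots,T_N:C\to C$ with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$;
- a $\kappa$-Lipschitzian, $\eta$-strongly monotone mapping $F:C\to H$, and a number $\mu\in(0,2\eta/\kappa^2)$.

Extend $T_n$ periodically in $n$ and put
$$E_n=T_n-P_C(I-\lambda_n\mu F)T_n,\qquad R_n=I-T_n+E_n ,$$
where $\lambda_n\in[0,1)$. For $\alpha_n\in(0,1)$, their method starts from $C_1=C$, $x_1=P_Cx_0$ and reads
$$\begin{aligned}
y_n&=x_n-\alpha_nR_nx_n,\\
C_{n+1}&=\{z\in C_n:\ \|\alpha_nR_ny_n\|^2\le2\alpha_n[\langle x_n-z,R_ny_n\rangle-\langle E_ny_n,y_n-z\rangle]\},\\
x_{n+1}&=P_{C_{n+1}}x_0 .
\end{aligned}\tag{1.2}$$
The case $N=1$, $\lambda_n\equiv0$ is the method of [4].

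**Theorem CW** (see [6]). *If $0<\inf\alpha_n\le\sup\alpha_n<1/(L+1)$ and $\lambda_n\to0$, then $x_n\to P_\Omega x_0$ and $y_n\to P_\Omega x_0$ for every admissible problem.*

We keep the assumption $\inf\alpha_n>0$ and determine exactly how far the other two can be weakened. The answer is expressed through the gaps
$$\varepsilon_n=1-(L+1)\alpha_n .$$
In contrast with Mann's iteration, it is the *squares* of the gaps that must have an infinite sum. Moreover, a step counts toward this sum only if $\lambda_n$ is small compared with $\varepsilon_n^2$. Consequently the perturbation never enlarges the set of step sequences that guarantee convergence, and even $\lambda_n=1/(2n)$ makes that set smaller.

The sufficiency of the criterion follows quickly from the square summability of $\|x_{n+1}-x_n\|$, a standard property of hybrid methods (Bauschke and Combettes [7]; see [8, Theorem 22] for shrinking projections). Kimura and Takahashi [9] had already used the convergence of projections onto nested sets to impose parameter conditions only along a subsequence.

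The new part is necessity. We know of no earlier necessary condition of this kind for (1.2), even when $\lambda_n\equiv0$. Examples on the real line cannot give it (Remark 2.6). We construct an orbit first and then extend the mapping, as in Genel and Lindenstrauss [10] and Bauschke and Tung [11]. The orbit enters one new coordinate at a time, a device familiar from complexity lower bounds [12].

Two further ideas are needed. First, near the critical step size, monotonicity places few restrictions on the cuts as seen within an edge of $C$. This lets us keep the entire orbit in that edge. Second, the steps that count may be separated by arbitrarily long runs of steps that do not. We cross each run by starting with a small residual, chosen so that it grows to the required size exactly when the run ends.

The following known facts will be used.

**Lemma 1.1.** *For $x\in C$, we have $x=P_Cx_0$ exactly when $\langle z-x,x-x_0\rangle\ge0$ for all $z\in C$.*

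**Lemma 1.2** (see [6, 13]). *In an admissible problem, $\Omega$ is closed and convex, and $I-\lambda\mu F$ is nonexpansive for $\lambda\in[0,1)$. In particular, $R_n$ is $(L+1)$-Lipschitzian.*

A mapping $B$ is *firmly nonexpansive* if $J=I-B$ satisfies
$$\langle Jz-Jz',Bz-Bz'\rangle\ge0 \tag{1.3}$$
for all $z,z'$ in the domain of $B$.

**Lemma 1.3** (see [14, Corollary 5]). *A firmly nonexpansive mapping from a nonempty subset of $H$ into $H$ has a firmly nonexpansive extension to $H$ whose range lies in the closed convex hull of the original range.*

Since $x_n-y_n=\alpha_nR_nx_n$, we can write $C_{n+1}=C_n\cap S_n$, where the *cut* $S_n$ consists of the points $z$ satisfying either of the equivalent inequalities
$$\langle x_n-z,(I-T_n)y_n\rangle\ge\alpha_n\left(\tfrac12\|R_ny_n\|^2-\langle E_ny_n,R_nx_n\rangle\right),\tag{1.4}$$
$$\langle y_n-z,(I-T_n)y_n\rangle\ge\tfrac{\alpha_n}2\left(\|R_nx_n-R_ny_n\|^2-\|R_nx_n\|^2\right).\tag{1.5}$$
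For $t>0$ and $1\le i\le N$, put
$$G_i(t)=\{n:\ n\equiv i \ (\mathrm{mod}\ N),\ \lambda_n\le t\varepsilon_n^2\}.$$

**Lemma 1.4.** *Consider an admissible problem, with $\inf\alpha_n>0$ and all $\varepsilon_n\ge0$.*

(i) *Every cut contains $\Omega$. The sequence $\{x_n\}$ is well defined and converges to a point $x^*$ with $\|x^*-x_0\|\le\|P_\Omega x_0-x_0\|$.*

(ii) *The number $\Theta=\mu\sup_n\max\{\|FT_nx_n\|,\|FT_ny_n\|\}$ is finite. If $\sum_{n\in G_i(t)}\varepsilon_n^2=\infty$, then $\|x^*-T_ix^*\|\le5t\Theta$.*

*Proof.* By Lemma 1.2,
$$\|R_nx_n-R_ny_n\|\le(1-\varepsilon_n)\|R_nx_n\|. \tag{1.6}$$
So the right side of (1.5) is nonpositive. For $z\in\Omega$, its left side is nonnegative by monotonicity. Hence $\Omega\subset C_n$ for all $n$. Lemma 1.1 gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2,\qquad m\ge n .$$
This proves (i) and shows that $\sum\|x_{n+1}-x_n\|^2<\infty$. All mappings involved are Lipschitzian, so $\Theta<\infty$.

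Suppose that $\|x^*-T_ix^*\|>5t\Theta$. For $n\in G_i(t)$, both $\|E_nx_n\|$ and $\|E_ny_n\|$ are at most $t\Theta\varepsilon_n^2$. Thus there is $\gamma>0$ such that $\|R_nx_n\|\ge4t\Theta+\gamma$ for all large $n\in G_i(t)$. Also $\|R_ny_n\|\ge\varepsilon_n\|R_nx_n\|$ by (1.6). For these $n$,
$$\|E_ny_n\|\,\|R_nx_n\|\le\tfrac14\|R_ny_n\|^2,\qquad\|(I-T_n)y_n\|\le\tfrac54\|R_ny_n\| .$$
Taking $z=x_{n+1}$ in (1.4), we get
$$\|x_{n+1}-x_n\|\ge\tfrac15\alpha_n\gamma\,\varepsilon_n . \tag{1.7}$$
Therefore $\sum_{n\in G_i(t)}\varepsilon_n^2<\infty$, which proves (ii). □

## 2. Main Result

We first treat one mapping $T$, and write $G(t)=G_1(t)$.

**Theorem 2.1.** *Let $N=1$ and $L\ge1$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\inf\alpha_n>0$, and let $\{\lambda_n\}\subset[0,1)$. Then (1.2) is well defined and $x_n\to P_\Omega x_0$ for every admissible problem if and only if*

(C1) *$\varepsilon_n\ge0$ for all $n$;*

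(C2) *$\sum_{n\in G(t)}\varepsilon_n^2=\infty$ for all $t>0$.*

*If these conditions hold and $\lambda_n\to0$, then also $y_n\to P_\Omega x_0$.*

*Proof.* Under (C1) and (C2), Lemma 1.4 gives $x^*\in\Omega$, and hence $x^*=P_\Omega x_0$. If $\lambda_n\to0$, then $R_nx_n\to0$, so $y_n\to x^*$.

Suppose that (C1) first fails at the index $m$. Take $H=C=\mathbb R$, $T=-LI$, $F=I$ and $x_0=1$. Then $R_n=k_nI$ and $y_n=p_nx_n$, where
$$k_n=L+1-L\lambda_n\mu,\qquad p_n=1-\alpha_nk_n .$$
Choose $\mu\in(0,1/3]$ so small that $p_m<0$. The cut (1.5) is
$$(L+1)p_nx_n(p_nx_n-z)\ge k_n(1-p_n)\left(\tfrac12p_n^2-p_n\right)x_n^2 .$$
For $n<m$ we have $0\le p_n<1$. If $x_n>0$, this cut contains a neighborhood of $0$, so $x_m>0$ by induction. For $n=m$, the right side exceeds $\frac32k_mp_m^2x_m^2\ge(L+1)p_m^2x_m^2$. Hence the closed set $C_{m+1}$ excludes the only fixed point $0$, and (C1) is necessary.

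The necessity of (C2) is contained in the next theorem. □

**Theorem 2.2.** *Let $N=1$, $L\ge1$ and $\inf\alpha_n>0$. Suppose that (C1) holds and (C2) fails. Then there is an admissible problem in a separable infinite-dimensional Hilbert space for which $\{x_n\}$ converges to a point outside $\operatorname{Fix}(T)$. In this problem, $F$ is a translate of the identity and $T$ is an $\frac{L-1}{L+1}$-strict pseudocontraction. If $\lambda_n\equiv0$, then in addition $\{y_n\}$ converges to a fixed point different from $P_\Omega x_0$.*

*Proof.* Put $K=L+1$, $\beta_n=K\alpha_n=1-\varepsilon_n$ and $\beta_*=\inf\beta_n>0$. We fix a sufficiently small absolute constant $\delta>0$. All constants in $O(\cdot)$ are absolute.

**Step 1. The form of the problem.** Let $V=\ell^2$, with orthonormal basis $f_1,f_2,\dots$. Let $H_0=\mathbb R\oplus V\oplus V$, with points $(h,w,\xi)$, and let $H=H_0\oplus\mathbb Rg$, where $g$ is a unit vector. Put
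$$u=(1,0,0),\qquad\nu=u+g,\qquad\omega=u-g,$$
and define
$$\begin{aligned}
C&=\{z=(h,w,\xi)+h'g:\ h+\tfrac13\|\xi-\delta w\|\le2,\ \langle z-2u,\nu\rangle\le0\},\\
D&=\{(h,w,0):\ h^2+\|w\|^2\le1\},\\
Q&=\{(h,w,\xi):\ \|(w,\xi)\|\le2h\}.
\end{aligned}$$
Then $D\subset C$, the set $Q$ is a convex cone, and $C-Q\subset C$. The points
$$X(w)=(2,w,\delta w),\qquad w\in V,$$
form an edge of $C$. Their projections onto $D$ are
$$q(w)=(2,w,0)/\varrho(w),\qquad\varrho(w)=\sqrt{4+\|w\|^2}.$$
With $\Pi(h,w,\xi)=-(w+\delta\xi)$, we have
$$\langle X(w)-X(w'),a\rangle=\langle w'-w,\Pi a\rangle,\qquad a\in H_0. \tag{2.1}$$

We shall construct a firmly nonexpansive $B:H\to H$, vanishing on $D$, such that $T=I-KB$ maps $C$ into $C$. Then
$$\|Tz-Tz'\|^2\le\|z-z'\|^2+K(K-2)\|Bz-Bz'\|^2,$$
so $T$ is $L$-Lipschitzian and $\frac{L-1}{L+1}$-strict.

We take $Fz=z+(K\Gamma/\mu)u$, with $\Gamma>0$ and $\mu\in(0,1)$ chosen below. Since $0\in C$ and $u\in Q$, the mapping $I-\lambda_n\mu F$ sends $C$ into $C$. Hence $E_n=Ke_n$, where
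$$e_n(z)=\lambda_n\big(\Gamma u+\mu(z/K-Bz)\big).$$
By (1.2) and (1.4),
$$\begin{gathered}
y_n=x_n-\beta_n(Bx_n+e_n(x_n)),\qquad S_n=\{z:\langle x_n-z,By_n\rangle\ge c_n\},\\
c_n=\beta_n\left(\tfrac12\|By_n+e_n(y_n)\|^2-\langle e_n(y_n),Bx_n+e_n(x_n)\rangle\right).
\end{gathered}\tag{2.2}$$
These formulas involve only the two values $Bx_n$ and $By_n$.

**Step 2. Good and bad indices.** Choose $t\in(0,1]$ and $m_0$ such that
$$\sum_{n\in G(t),\ n>m_0}\varepsilon_n^2<\tfrac12\beta_*\delta^{12}.$$
Decrease $t$ so that $G(t)$ contains no $n\le m_0$ with $\lambda_n>0$. Call the indices in $G(t)$ *good* and the others *bad*. Let $n_0$ be the last good index not exceeding $m_0$, or $n_0=0$ if there is none. Let $n_1<n_2<\cdots$ be the later good indices. This list may be finite or empty.

Choose positive numbers $\hat d_k\ge\varepsilon_{n_k}/(\delta\sqrt{\beta_*})$ with $\sum\hat d_k^2\le\delta^{10}/2$, and set $d_k=(\sum_{l\ge k}4^{k-l}\hat d_l^2)^{1/2}$. Then
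$$\sum d_k^2\le\delta^{10},\qquad d_{k+1}\le2d_k. \tag{2.3}$$
Put $\Gamma=64/(\beta_*t)$ and $\ell_n=\beta_n\Gamma\lambda_n$. We have $\lambda_n\le\ell_n\le\Gamma$ and
$$\ell_n>64\varepsilon_n^2\quad(n\text{ bad}),\qquad\varepsilon_{n_k}\le\delta d_k,\quad\ell_{n_k}\le64\delta^2d_k^2\quad(k\ge1). \tag{2.4}$$

**Step 3. The first $n_0$ points.** Let $\ell_*$ be the minimum of $1$ and the positive numbers among $\ell_1,\dots,\ell_{n_0}$. Put $\rho=\ell_*/(4n_0+16)$, choose $\vartheta\in(0,1/4]$ with $\beta_*\rho/(2\vartheta)\ge15+6\Gamma$, and set
$$b=\rho(\nu-\vartheta\omega).$$
Thus $\sqrt2\rho\le\|b\|\le2\rho$, $\langle b,u\rangle\ge3\rho/4$, and $C-\mathbb R_+b\subset C$.

Define $M_{n_0+1}=0$ and, for $n\le n_0$,
$$M_n=M_{n+1}+\frac{\beta_n\|b\|^2}{4\rho\vartheta}\quad\text{if }\lambda_n=0,\qquad M_n=M_{n+1}\quad\text{if }\lambda_n>0 .$$
If $n_0\ge1$, then $\lambda_{n_0}=0$, so $M_n\ge15+6\Gamma$ for all $n\le n_0$.

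Now fix $W=2M_1+4\Gamma+20$ and $\mu=\delta/W$. Then
$$\|e_n(z)-\lambda_n\Gamma u\|\le\delta\lambda_n,\qquad\|\beta_ne_n(z)-\ell_nu\|\le\delta\ell_n \tag{2.5}$$
whenever $\|z\|+\|Bz\|\le W$.

For $n\le n_0$ we prescribe
$$x_n=2u-M_n\omega,\qquad Bx_n=b,\qquad By_n=\begin{cases}b,&\lambda_n=0,\\0,&\lambda_n>0,\end{cases} \tag{2.6}$$
with $y_n$ given by (2.2). We also set $x_{n_0+1}=2u=X(0)$.

**Step 4. Estimates for one step on the edge.** Fix $n$ and omit it from the notation. Let $f$ be a basis vector, and suppose that
$$\bar w\perp f,\qquad\|\bar w\|\le3\delta^4,\qquad0\le\delta\zeta\le s\le2\delta^5 .$$
Put $w=\bar w+\zeta f$, $x=X(w)$, $q=q(w)$, $\varrho=\varrho(w)$ and
$$\phi=q-(0,0,f+4\delta^{-1}\bar w),\qquad v=x-q-s\phi,\qquad a^0=s\phi+\varepsilon v. \tag{2.7}$$
The vector $v$ is the intended value of $Bx$. We have
$$\phi=(1,0,-f)+O(\delta^3),\qquad v=u+O(\delta^4).$$
Hence $\phi,v,a^0\in Q$ and $\|a^0\|\le2(s+\varepsilon)$. The first two components of $a^0$ form a nonnegative multiple of those of $q$, so $P_D(q+a^0)=q$. Writing $a^0=\beta s\phi+\varepsilon(x-q)$, we find
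$$\Pi a^0=(\delta\beta s-\chi\zeta)f+(4\beta s-\chi)\bar w, \tag{2.8}$$
where $\chi=(\beta s+\varepsilon(\varrho-1))/\varrho+\varepsilon\delta^2\in[0,s+\varepsilon]$.

With $Bx=v$, formulas (2.2) and (2.5) give
$$y=q+a^0-\beta e(x),\qquad\|y-q-a^0\|\le2\ell. \tag{2.9}$$
Suppose that $By$ is a vector $a$ satisfying
$$\|a\|^2\le\langle a,y-q\rangle. \tag{2.10}$$
This holds for $a=y-P_Dy$, and also for the value at $y$ of any firmly nonexpansive mapping that vanishes at $q$. It implies $\|a\|\le\|y-q\|\le3+2\Gamma$, so (2.5) applies at $y$. Let $c$ be the number defined in (2.2). We need two facts.

**(A)** *If $\ell\ge64\max\{s,\varepsilon\}^2$, then $c\le-\ell/4$.*

Indeed, put $e'=e(y)-e(x)$, so that $\|e'\|^2\le4\delta^2\ell$. Expanding $c$ and using (2.9) and (2.10), we obtain
$$\begin{aligned}
c&=\tfrac\beta2\|a\|^2+\beta\langle a,e(x)+e'\rangle+\tfrac\beta2\left(\|e'\|^2-\|e(x)\|^2\right)-\beta\langle e(y),v\rangle\\
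&\le-\tfrac12\|a\|^2+\|a\|\left(\|a^0\|+\|e'\|\right)+\tfrac12\|e'\|^2-(1-O(\delta))\ell\\
&\le\|a^0\|^2-\ell/2\le-\ell/4 .
\end{aligned}$$

**(B)** *Let $s>0$, $\varepsilon\le s$, $\ell\le64s^2$ and $a=y-P_Dy$. Then*
$$\|a-a^0\|=O(s^2),\qquad a\in Q,\qquad\|a\|\le3s,\qquad\Pi a\in\operatorname{span}\{f,\bar w\},$$
*and $\sigma:=\langle\Pi a,f\rangle=(1+O(\delta))\delta s$. If also $\varepsilon\le\delta s$ and $\ell\le64\delta^2s^2$, then $c=(1+O(\delta))s^2$.*

The first estimate follows from (2.9), because $I-P_D$ is nonexpansive. It gives $a=s(1,0,-f)+\varepsilon u+O(\delta s)$, and hence the next two assertions. Both $V$-components of $y$, and therefore of $a$, lie in $\operatorname{span}\{f,\bar w\}$. The estimate for $\sigma$ follows from (2.8), since $\chi\zeta\le2s^2/\delta$. Under the additional assumptions, $\|a\|^2=(2+O(\delta))s^2$, while $e(x)$ and $e(y)$ are $O(\delta^2s^2)$. This gives the estimate for $c$.

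**Step 5. The rest of the orbit.** Call $I_k=\{n:n_{k-1}<n\le n_k\}$ the $k$th *phase*. During this phase only the coordinate along $f_k$ will change. Suppose inductively that the earlier phases end at $X(\bar w_k)$, where
$$\bar w_k=\sum_{l<k}Z_lf_l,\qquad\frac{d_l}{2\delta}\le Z_l\le\frac{3d_l}\delta. \tag{2.11}$$
By (2.3), $\|\bar w_k\|\le3\delta^4$.

For $\hat s\in[0,d_k]$ and $\zeta\in[0,d_k/\delta]$, apply Step 4 with $f=f_k$, $\bar w=\bar w_k$ and $s=\hat s+\delta\zeta$. For a bad $n\in I_k$, define
$$\Delta_n(\hat s,\zeta)=\begin{cases}0,&\ell_n\ge64s^2,\\ \max\{c,0\}/\sigma,&\ell_n<64s^2,\end{cases}$$
with $c$ and $\sigma$ as in (B). Fact (B) applies whenever $\ell_n\le64s^2$, by (2.4). When $\ell_n=64s^2$, fact (A) gives $c<0$. Thus $\Delta_n$ is continuous.

Starting from $\zeta_{n_{k-1}+1}=0$, put
$$\zeta_{n+1}=\min\{\zeta_n+\Delta_n(\hat s,\zeta_n),\ d_k/\delta\},\qquad n_{k-1}<n<n_k .$$
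The function $\hat s\mapsto\hat s+\delta\zeta_{n_k}$ is continuous. It vanishes at $0$ and is at least $d_k$ at $d_k$. Choose $\hat s\in(0,d_k]$ at which it equals $d_k$. The numbers $\zeta_n$ are nondecreasing and $\zeta_{n_k}<d_k/\delta$, so the truncation never takes effect.

For $n\in I_k$, set
$$s_n=\hat s+\delta\zeta_n\le d_k,\qquad w_n=\bar w_k+\zeta_nf_k,\qquad x_n=X(w_n),$$
and attach the subscript $n$ to the quantities of Step 4. At the good index $n_k$ we have $s_{n_k}=d_k$. By (2.4) and (B),
$$c_{n_k}/\sigma_{n_k}=(1+O(\delta))d_k/\delta. \tag{2.12}$$
Put $Z_k=\zeta_{n_k}+c_{n_k}/\sigma_{n_k}$. This continues the induction (2.11).

If the list $n_1,n_2,\dots$ is finite, the remaining indices form one last, infinite phase. In it we take $d_k=s_n=\zeta_n=0$.

Call $n>n_0$ *live* if $\ell_n<64s_n^2$, and *idle* otherwise. An idle index is bad, satisfies the hypothesis of (A), and has $w_{n+1}=w_n$. A live index $n\in I_k$ satisfies the hypotheses in the first sentence of (B), and
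$$w_{n+1}=w_n+\frac{\max\{c_n,0\}}{\sigma_n}f_k. \tag{2.13}$$
Every coordinate of $w_n$ is nondecreasing in $n$, and $w_n\to w^*=\sum Z_kf_k$, where $\|w^*\|\le3\delta^4$.

**Step 6. Construction of $B$.** In addition to (2.6), prescribe
$$Bx_n=v_n\quad(n>n_0),\qquad By=y-P_Dy\quad(y\in Y), \tag{2.14}$$
where
$$Y=\{y\in H_0:\ y-P_Dy\in Q,\ \|y-P_Dy\|\le\tfrac12\}.$$
The set $Y$ contains $D$, the points $y_n$ with $n$ live, and the points $q_n+a_n^0$ with $\varepsilon_n\le\delta^3$. We check (1.3) for all pairs of prescriptions. This also shows that they agree whenever two points coincide.

*Two points of $Y$.* Here (1.3) holds because $I-P_D$ is firmly nonexpansive.

*A point $x_n$ with $n>n_0$, and a point $y\in Y$.* Put $p=P_Dy$ and $a=y-p$. The left side of (1.3) is
$$\langle q_n+s_n\phi_n-p,\ v_n-a\rangle=(\varrho_n-1-s_n)\langle q_n-p,q_n\rangle+\langle p-q_n,a\rangle+s_n\langle\phi_n,v_n-a\rangle .$$
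The first term is nonnegative because $\|p\|\le1=\|q_n\|$, and the second by Lemma 1.1. The last inner product is at least $1-1/\sqrt2-O(\delta)>0$.

*Two points $x_n,x_m$ with $n_0<n<m$.* We claim that
$$\|s_m\phi_m-s_n\phi_n\|=O(\delta\|w_m-w_n\|).$$
Within one phase, this follows from $s_m-s_n=\delta\|w_m-w_n\|$ and $\phi_m-\phi_n=q_m-q_n$. If $n\in I_k$ and $m\in I_l$ with $k<l$, then the steps $n_k$ and $n_{l-1}$ lie in $[n,m)$. By (2.12),
$$\|w_m-w_n\|\ge\max\{d_k,d_{l-1}\}/(2\delta).$$
The claim follows because $s_n\le d_k$ and $s_m\le2d_{l-1}$.

Moreover, $q_m-q_n=\frac12(0,w_m-w_n,0)+O(\delta\|w_m-w_n\|)$. Since $Jx_n=q_n+s_n\phi_n$, both $Jx_m-Jx_n$ and $Bx_m-Bx_n$ have this same expansion. Their inner product is $(\frac14+O(\delta))\|w_m-w_n\|^2\ge0$.

*Pairs involving (2.6).* For $n\le n_0$ we have $0\le\langle x_n-2u,b\rangle\le2n_0\rho^2$. Therefore
$$\langle Jz-2u,b\rangle\ \begin{cases}\ge-2\|b\|^2\ge-8\rho^2,&z\text{ in (2.6), }Bz=b,\\ \le2n_0\rho^2-\ell_*\rho/2=-8\rho^2,&z\text{ in (2.6), }Bz=0,\\ \le-\rho/2\le-8\rho^2,&z\text{ in (2.14).}\end{cases} \tag{2.15}$$
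The second line uses (2.5). The third uses $Jz\in H_0$ and $\langle Jz,u\rangle\le1+\delta^5$.

Now let $z$ be $x_n$ or $y_n$ with $n\le n_0$, and let $z'$ be a point in (2.14). Then $\|Jz-x_n\|\le1+2\Gamma$ and $\|Jz'-2u\|\le4$. Since $Bz'\in Q$, we have $\langle\omega,Bz'\rangle\ge\|Bz'\|/3$. Hence
$$\langle Jz'-Jz,Bz'\rangle\ge\left(\tfrac13M_n-5-2\Gamma\right)\|Bz'\|\ge0 .$$
Together with (2.15), this proves (1.3) for all remaining pairs.

By Lemma 1.3, $B$ extends to a firmly nonexpansive mapping on $H$ with range in the closure of $Q+\mathbb R_+b$. Consequently $T=I-KB$ maps $C$ into $C$, and $D\subset\operatorname{Fix}(T)$.

**Step 7. Each cut contains all later points.** We show that $x_m\in S_n$ for $m>n$.

Let $n\le n_0$. If $\lambda_n>0$, then $S_n$ has zero normal and contains $D$, by (1.5) and (1.6). So $S_n=H$. If $\lambda_n=0$, then the definition of $M_n$ gives
$$S_n=\{z:\langle z-x_{n+1},b\rangle\le0\}.$$
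This set contains all later points, since $M_n$ is nonincreasing and $X(w)-2u\perp b$.

Next let $n\in I_k$. The vector $w_m-w_n$ is orthogonal to $\bar w_k$, and its $f_k$-coordinate is at least that of $w_{n+1}-w_n$. If $n$ is live, then (2.1), (B) and (2.13) give
$$\langle x_n-x_m,By_n\rangle=\sigma_n\langle w_m-w_n,f_k\rangle\ge c_n .$$

If $n$ is idle, then $By_n$ satisfies (2.10), so $c_n\le-\ell_n/4$ by (A). Recall that $\|x_n-x_m\|=O(\delta^4)$. There are two cases.

- Suppose that $\varepsilon_n\le\delta^3$. Then $B(q_n+a_n^0)=a_n^0$, so $\|By_n-a_n^0\|\le2\ell_n$ by (2.9). The coefficient of $f_k$ in (2.8) is at least $s_n(\delta\beta_n-(s_n+\varepsilon_n)/\delta)\ge0$. Thus $\langle x_n-x_m,a_n^0\rangle\ge0$, and $\langle x_n-x_m,By_n\rangle\ge-O(\delta^4\ell_n)\ge c_n$.
- Suppose that $\varepsilon_n>\delta^3$. Then $\|By_n\|\le\|y_n-q_n\|\le4\varepsilon_n+2\ell_n=O(\ell_n/\delta^3)$, by (2.4). Thus $\langle x_n-x_m,By_n\rangle\ge-O(\delta\ell_n)\ge c_n$.

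All the points $x_n$ lie in $C$. We conclude that $x_n\in C_n=C\cap S_1\cap\dots\cap S_{n-1}$.

**Step 8. The points are the required projections.** We first prove that, for $n>n_0$,
$$\langle w-w_n,w_n\rangle\ge-12(2-h)\qquad\text{for all }z=(h,w,\xi)+h'g\in C_n. \tag{2.16}$$
This is clear for $n=n_0+1$, and it passes from $n$ to $n+1$ when $w_{n+1}=w_n$. Otherwise $n\in I_k$ is live, and $x_{n+1}$ lies on the boundary of $S_n$. We can write
$$\Pi By_n=\sigma_nf_k+\tau_n\bar w_k,\qquad s_n\le\tau_n\le5s_n .$$
For $k=1$ this is trivial, since $\bar w_1=0$. For $k>1$ we have $\|\bar w_k\|\ge d_k/(4\delta)$, so (2.8) and (B) give $\tau_n=4\beta_ns_n-\chi_n+O(\delta s_n)$, which lies in the stated range.

Let $z\in C_{n+1}$. The $H_0$-component of $z-X(w)$ has norm at most $4(2-h)$. Since $\langle x_{n+1}-z,By_n\rangle\ge0$ and $\|By_n\|\le3s_n$, formula (2.1) yields
$$\langle w-w_{n+1},\Pi By_n\rangle\ge-12s_n(2-h).$$
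The induction hypothesis at the start of the phase gives
$$\langle w-w_{n+1},\bar w_k\rangle=\langle w-\bar w_k,\bar w_k\rangle\ge-12(2-h).$$
Put $\theta=\langle w_{n+1},f_k\rangle/\sigma_n$. Then $0\le\theta\tau_n=O(\delta^3)$ and
$$w_{n+1}=\theta\,\Pi By_n+(1-\theta\tau_n)\bar w_k .$$
Combining the last three displays, we obtain
$$\langle w-w_{n+1},w_{n+1}\rangle\ge-12(2-h)(1+\theta s_n-\theta\tau_n)\ge-12(2-h).$$
This proves (2.16). It follows that, for $n>n_0$ and $z\in C_n$,
$$\langle z-x_n,x_n-16u\rangle=14(2-h)+(1+\delta^2)\langle w-w_n,w_n\rangle+\delta\langle\xi-\delta w,w_n\rangle\ge0. \tag{2.17}$$
If $n_0=0$, take $x_0=16u$. Lemma 1.1 then gives $x_n=P_{C_n}x_0$ for every $n$.

If $n_0\ge1$, take $x_0=x_1+\Lambda\nu$, where $\Lambda=7+(M_1+7)/\vartheta$. For $n\le n_0$, the vector
$$x_0-x_n=\Lambda\nu-(M_1-M_n)\omega$$
is a nonnegative combination of $\nu$ and $b$. The vector $\nu$ is an outward normal to $C$ at $x_n$. The coefficient of $b$ is nonzero only after a nontrivial cut has been made, and then $b$ is an outward normal to $C_n$ at $x_n$. Hence $x_n=P_{C_n}x_0$.

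For $n>n_0$, both $\nu$ and $b$ are outward normals to $C_n$ at $x_n$. So is their nonnegative combination
$$x_0-16u=(\Lambda-7)\nu-(M_1+7)\omega .$$
Together with (2.17), this again gives $x_n=P_{C_n}x_0$.

Thus (1.2) generates exactly the constructed sequence. It converges to $x^*=X(w^*)$, and
$$Bx^*=\lim v_n=u+O(\delta^4)\ne0 .$$
So $x^*\notin\operatorname{Fix}(T)$.

Finally, if $\lambda_n\equiv0$, then every index is good. In this case $w^*\ne0$, and (2.9) shows that $y_n\to q(w^*)\in D$. Since $x_0\in\operatorname{span}\{u,g\}$ and $\langle x_0,u\rangle>0$, the fixed point $u$ is strictly closer to $x_0$ than $q(w^*)$ is. □

For $\lambda_n\equiv0$, Theorems 2.1 and 2.2 give the exact condition for the method of Yao, Liou and Marino.

**Corollary 2.3.** *Let $N=1$, $L\ge1$, $\lambda_n\equiv0$, $\inf\alpha_n>0$ and $\alpha_n\le1/(L+1)$. The following are equivalent:*

(i) *$x_n\to P_\Omega x_0$ for every admissible problem;*

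(ii) *$y_n\to P_\Omega x_0$ for every admissible problem;*

(iii) *$\sum_n(1-(L+1)\alpha_n)^2=\infty$.*

Two other special cases are obtained by evaluating (C2).

**Corollary 2.4.** *Let $N=1$ and $L\ge1$.*

(i) *If $0<\inf\alpha_n\le\sup\alpha_n<1/(L+1)$, then $x_n\to P_\Omega x_0$ for every admissible problem if and only if $\liminf\lambda_n=0$.*

(ii) *If $\varepsilon_n=\frac12n^{-p}$ and $\lambda_n=\frac12n^{-r}$ with $p,r\ge0$, then $x_n\to P_\Omega x_0$ for every admissible problem if and only if $p\le\frac12$ and $r>2p$.*

For example, the gaps $\varepsilon_n=1/(2\sqrt n)$ guarantee convergence without perturbation, but not with $\lambda_n=1/(2n)$.

We now pass to finite families.

**Theorem 2.5.** *Let $N\ge1$ and $L\ge1$. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\inf\alpha_n>0$, and let $\{\lambda_n\}\subset[0,1)$. Then (1.2) is well defined and $x_n\to P_\Omega x_0$ for every admissible problem if and only if (C1) holds and*
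$$\sum_{n\in G_i(t)}\varepsilon_n^2=\infty\qquad\text{for all }t>0\text{ and }i=1,\dots,N. \tag{2.18}$$
*If these conditions hold and $\lambda_n\to0$, then also $y_n\to P_\Omega x_0$.*

*Proof.* Sufficiency and the last assertion follow from Lemma 1.4, as in Theorem 2.1. The scalar example in that proof, with every $T_i=-LI$, shows that (C1) is necessary.

Suppose that (C1) holds and that (2.18) fails for some $i$. Apply Theorem 2.2 to the parameters with indices $n\equiv i\pmod N$. Take the resulting mapping as $T_i$, and put $T_j=I$ for $j\ne i$. The cuts belonging to the identity have zero normal and contain $\Omega$, so they equal $H$. The orbit is therefore that of Theorem 2.2 with repetitions, and its limit is not in $\Omega$. □

**Remark 2.6.** When $H=\mathbb R$, the sequence $\{x_n\}$ is monotone, so $\sum|x_{n+1}-x_n|<\infty$. By (1.7), the summand $\varepsilon_n^2$ in the sufficient condition can then be replaced by $\varepsilon_n$. Theorem 2.2 shows that no such improvement is possible in general, even for nonexpansive mappings. Our example uses infinitely many dimensions and a point $x_0\notin C$. We have not determined the exact condition in a fixed finite dimension greater than one, or under the restriction $C=H$.
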